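\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, hyperref}

\title{GPL up to null sets: Eliminating fixed-point alternation \\
  over a finite reactive probabilistic system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diam}[1]{\langle #1 \rangle}
\newcommand{\ms}{\mathsf{m}}
\newcommand{\act}{\mathsf{act}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Fix}{\mathsf{Fix}}
\newcommand{\sys}{\mathcal{S}}
\newcommand{\cas}{\mathcal{C}}

\begin{document}

\maketitle

\begin{abstract}
The fuzzy formulae of Generalized Probabilistic Logic (GPL), and of its
extension XPL, must be alternation-free.  We show that, over any given
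finite reactive probabilistic system, this restriction loses only events
of probability zero.  For every such system and every closed formula
$\psi$ of the full modal mu-calculus, there are alternation-free formulae
$\psi^-$ and $\psi^+$ such that $\psi^-$ implies $\psi$ and $\psi$ implies
$\psi^+$ on all trees, and the three have the same probability at every
state.  The two formulae depend on the system, and can be computed when
its probabilities are rational.  In particular, every regular language of
infinite binary trees lies between two languages that are definable in
weak monadic second-order logic and have the same coin-flipping measure.
Thus the alternation hierarchy, which is strict on trees, collapses
modulo null sets.  The collapse goes no further: for the coin-flipping
measure over a three-letter alphabet, the hierarchy of weak automata
remains infinite modulo null sets.
\end{abstract}

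\section{Introduction}
The modal $\mu$-calculus owes much of its expressive power to
\emph{alternation}, the mutual dependence of least and greatest fixed
points.  On infinite binary trees, each additional alternation defines
new properties~\cite{arnold,bradfield}.  The full calculus matches
monadic second-order logic (MSO)~\cite{niw88}.  Its alternation-free
fragment matches only \emph{weak} MSO, whose set quantifiers range over
finite sets~\cite{an92,mss86}.

The logic GPL of Cleaveland, Iyer and Narasimha~\cite{gpl} reads
$\mu$-calculus formulae, there called \emph{fuzzy formulae}, as events.
A Reactive Probabilistic Labeled Transition System (RPLTS) generates a
random tree, and GPL speaks about the probability that this tree
satisfies a formula.  Gorlin and Ramakrishnan~\cite{xpl} added internal
nondeterminism to obtain XPL.  They proposed these logics as a common
target for probabilistic verification problems, ranging from PCTL* to
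recursive systems and branching processes.  Both logics, however, admit
only alternation-free fuzzy formulae.  It is now known that an arbitrary
$\mu$-calculus formula has a probability~\cite{gmms}, which for finite
rational systems is a computable algebraic number~\cite{nps23}.  This
says what can be computed, but leaves open what can be expressed.  Does
alternation describe an event that GPL misses by more than a null set?

In this paper, we show that over a finite RPLTS it does not.

\medskip
\noindent
\textbf{Contributions and Significance:}\quad Given a finite RPLTS and a
closed $\mu$-calculus formula $\psi$, we construct alternation-free
formulae with
\[
  \psi^- \;\Rightarrow\; \psi \;\Rightarrow\; \psi^+ ,
\]
where both implications are valid on \emph{all} trees, and $\psi^-$ and
$\psi^+$ have the same probability at every state
(Theorem~\ref{thm:main}).  The formulae thus agree as events, with no
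error term.  It follows that MSO and weak MSO define the same sets of
binary trees up to coin-flipping measure zero (see Sect.~\ref{sec:mso}).
Measure theory places every measurable set between two Borel sets of
equal measure; the point here is that, for a regular set, both bounds can
be defined by weak finite automata.  To our knowledge, no such collapse
was known for any level of the alternation hierarchy above the
alternation-free one.

We also locate the limits of the collapse.  An alternation-free formula
is a sequence of fixed-point layers.  Over one fixed RPLTS, each
additional layer defines new events modulo null sets (see
Sect.~\ref{sec:depth}).  Moreover, the dependence on the system is
unavoidable, and the result fails for countable systems and for the class
of all XPL schedulers (see Sect.~\ref{sec:nondet}).

The proof approaches an outer fixed point by an accelerated iteration,
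each round of which is almost surely alternation-free.  The difficulty is
to show that finitely many rounds suffice, since there may be a continuum
of measurable fixed points.  If the iteration did not stop, real
algebraic geometry would give a continuous curve of them.  Along such a
curve, truth values change on single branches of the random tree, and
alternation-free formulae create no new times of change (see
Sect.~\ref{sec:rec}).  Following one branch through many rounds then
yields a chain of sets of variables that is too long to exist (see
Sect.~\ref{sec:elim}).

%---------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
In this section, we recall RPLTSs and fuzzy formulae, mostly in the
notation of~\cite{gpl,xpl}, and list the standard facts that we use.

\subsection{Reactive Probabilistic Labeled Transition Systems}
Fix finite sets $Act$ of actions and $Prop$ of propositions.  In a
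\emph{tree}, each node is labeled with a subset of $Prop$ and has at most
one child per action.  We write $T_a$ for the subtree of $T$ at the
$a$-child of the root.

\begin{definition}[RPLTS]
  An RPLTS $L = (S,\delta,P,I)$ consists of a set $S$ of states,
  transitions $\delta \subseteq S \times Act \times S$, probabilities
  $P : \delta \to (0,1]$, and an interpretation $I : S \to 2^{Prop}$.
  Let $\act(s)$ be the set of actions present at $s$, and let $P$ be $0$
  outside $\delta$.  We require $\sum_{s'} P(s,a,s') = 1$ for every
  $a \in \act(s)$.
\end{definition}

Unless stated otherwise, $S$ is finite.  The probabilities may be
arbitrary reals.

An \emph{outcome} is a tree whose nodes carry states.  A node with state
$s$ has label $I(s)$, and for each $a \in \act(s)$ it has one child,
whose state $s'$ satisfies $(s,a,s') \in \delta$.  The set of outcomes is
$\mathcal{M}_L$.  Those with root state $s$ carry a probability measure
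$\ms_s$, under which the subtrees $T_a$ are independent and $T_a$ has
distribution $\sum_{s'} P(s,a,s')\,\ms_{s'}$.  We complete these
measures.  The terms \emph{measurable}, \emph{null} and \emph{almost
surely} (a.s.) refer to all $\ms_s$ at once.

\subsection{Fuzzy Formulae}
We consider the full $\mu$-calculus, with $A \in Prop$ and $a \in Act$:
\[
  \psi ::= \mathsf{tt} \mid \mathsf{ff} \mid A \mid \neg A \mid X \mid
  \psi \land \psi \mid \psi \lor \psi \mid \diam{a}\psi \mid [a]\psi \mid
  \mu X.\psi \mid \nu X.\psi .
\]
A formula denotes a set of trees, with which we identify it.  A tree $T$
satisfies $\diam{a}\psi$ if $T_a$ exists and satisfies $\psi$, and $[a]$
is the dual modality.  We write $\diam{-}\psi$ for
$\bigvee_a \diam{a}\psi$.  The operators $\mu$ and $\nu$ denote least and
greatest fixed points.  A closed formula $\psi$ has a negation
$\mathsf{neg}(\psi)$, obtained by dualizing all operators.

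A formula is \emph{alternation-free} if no $\mu$-subformula has a free
variable bound by a $\nu$, and vice versa.  These are the fuzzy formulae
of GPL.  GPL also allows state subformulae such as
$\mathsf{Pr}_{>p}\psi$.  Over a fixed $L$ these denote sets of states, so
we may treat them as propositions.

The semantics makes sense on any set of trees that is closed under
subtrees, and it commutes with restriction to a smaller such set.  If $N$
is null, so is the set of outcomes having a subtree in $N$, and the
complement of the latter is closed under subtrees.  Hence we may reason
with almost-sure inclusions as we do with inclusions.  In particular,
formulae are monotone with respect to them, and $\psi(X) \subseteq X$
a.s.\ implies $\mu Y.\psi(Y) \subseteq X$ a.s.  We use this without
further mention.

\begin{lemma}[Measurability; cf.~\cite{gmms,nps23}]\label{lem:meas}
  If its free variables denote measurable sets of outcomes, so does a
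  formula.
\end{lemma}
\begin{proof}
  We use induction on the formula.  The approximants $X_\alpha$ of
  $\mu X.\psi$ are measurable for $\alpha < \omega_1$.  The real numbers
  $\sum_s \ms_s(X_\alpha)$ cannot increase strictly $\omega_1$ times, so
  $\psi(X_\alpha) = X_\alpha$ a.s.\ for some such $\alpha$.  Then
  $\mu X.\psi = X_\alpha$ a.s.  The case of $\nu$ is dual, and the other
  cases are immediate.
\end{proof}

\subsection{Equation Systems and Cascades}
We work with tuples of sets, ordered and joined componentwise.

\begin{definition}[System]
  A \emph{system} $\sys$ with parameters $Z$ is a list of blocks
  $X_1 =_{\eta_1} \theta_1, \dots, X_d =_{\eta_d} \theta_d$, where $X_i$
  is a tuple of variables and $\eta_i \in \{\mu,\nu\}$.  Each component
  of $\theta_i$ is built with $\land$ and $\lor$ from $\mathsf{tt}$,
  $\mathsf{ff}$, $A$, $\neg A$, $\diam{a}V$ and $[a]V$, where $V$ is any
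  variable of $\sys$ or a parameter.

  The value $\sys(Z)$ is the empty tuple if $d=0$.  Otherwise, let
  $\sys'$ consist of the last $d-1$ blocks, with parameters $Z$ and
  $X_1$.  Then
  \[
    \sys(Z) = \big(X^*, \sys'(Z,X^*)\big), \quad\text{where}\quad
    X^* = \eta_1 X.\,\theta_1\big(Z,X,\sys'(Z,X)\big).
  \]
\end{definition}

The value is a fixed point of $\theta = (\theta_1,\dots,\theta_d)$.
Systems without parameters are alternating parity automata, and every
closed formula is equivalent to a component of one~\cite{an01}.

\begin{definition}[Cascade]
  A \emph{layer} is like a system with one block, except that its
  parameters may also occur outside modalities, and may be negated.  A
  \emph{cascade} $\cas$ with parameters $Z$ is a finite sequence of
  layers, each having as parameters $Z$ and the variables of the earlier
  layers.  Its value $\cas(Z)$ is found by evaluating the layers in
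  order.  Its \emph{depth} is the number of layers, and it is
  \emph{positive} if no layer negates a parameter.  A cascade
  \emph{defines} every tuple of its variables.
\end{definition}

Trees are finitely branching, so the fixed point of a layer is the limit
of its finite approximants.  In a cascade without parameters, each
variable is equivalent to a closed alternation-free formula with guarded
variables.  To see this, turn each layer into formulae with one kind of
binder by Beki\'c's rule, and substitute closed formulae, or their
negations, for its parameters.

\subsection{Semialgebraic Sets}
A set or function over the reals is \emph{semialgebraic} if it is
first-order definable in $(\mathbb{R},+,\cdot,<)$ with real parameters.
We use the following facts~\cite{bcr,vdd}.
\begin{enumerate}
\item[(S1)] A semialgebraic subset of $\mathbb{R}$ is a finite union of
  points and intervals.
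\item[(S2)] For a semialgebraic real function on an open interval,
  removing finitely many points leaves intervals on each of which the
  function is $C^1$, with derivative always positive, always negative, or
  always zero.
\item[(S3)] (Curve selection.)  If $x$ is in the closure of a
  semialgebraic set $E$, there is a continuous semialgebraic map
  $\gamma : (0,1) \to E$ with $\gamma(t) \to x$ as $t \to 1$.
\end{enumerate}

%---------------------------------------------------------------------
\section{Recursions on Outcomes}\label{sec:rec}
Fix a finite RPLTS $L$.  In any fixed point of a system, the values at
the children of a node determine the values at the node.  We now study
all measurable labelings that obey a local rule of this kind.

\subsection{Solutions and Their Laws}

\begin{definition}[Recursion, solution]
  A \emph{recursion} is a finite poset $D$ with a monotone map
  $g_s : D^{\act(s)} \to D$ for each state $s$.  For a measurable
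  labeling $\sigma : \mathcal{M}_L \to D$, let
  \[
    (G\sigma)(T) = g_s\big((\sigma(T_a))_{a \in \act(s)}\big),
  \]
  where $s$ is the root state of $T$.  We call $\sigma$ a
  \emph{solution} if $G\sigma = \sigma$ a.s.
\end{definition}

The order on $D$ may be equality, in which case the maps $g_s$ are
arbitrary.  We identify labelings that agree a.s.

A \emph{law} is a vector $\lambda = (\lambda_s)_{s \in S}$ of
distributions on $D$, and the law of $\sigma$ lists its distributions
under the measures $\ms_s$.  If $\sigma$ has law $\lambda$, then
$G\sigma$ has law $\Phi(\lambda)$, where $\Phi(\lambda)_s$ is the
distribution of $g_s((d_a)_a)$ for independent
\begin{equation}\label{eqn:child}
  d_a \sim \sum_{s'} P(s,a,s')\,\lambda_{s'} .
\end{equation}
A \emph{coordinate} is a pair $c = (s,U)$ with $U \subseteq D$ upward
closed, and we put $\lambda(c) = \lambda_s(U)$.  The coordinates
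determine the law.  We write $\lambda \le \kappa$ if
$\lambda(c) \le \kappa(c)$ for all $c$.  The map $\Phi$ is polynomial
and, as one sees by changing one argument at a time, monotone.

The next lemma is essentially known.  Uniqueness in~(a)
is~\cite[Proposition~1.6]{jps}, and~(b) is the bivariate uniqueness
criterion of Aldous and Bandyopadhyay~\cite{ab,mach}.  We include a proof
for our setting.

\begin{lemma}[Laws of solutions]\label{lem:laws}
\
\begin{enumerate}
\item[(a)] If solutions $\sigma,\sigma'$ of a recursion have laws
  $\lambda \le \kappa$, then $\sigma \le \sigma'$ a.s.  In particular, a
  solution is determined by its law.
\item[(b)] A law $\lambda$ belongs to a solution iff
  $\Phi(\lambda) = \lambda$ and, for the product recursion on
  $D \times D$, every fixed law with both marginals $\lambda$ is
  concentrated on the diagonal.
\item[(c)] The laws of the solutions of a recursion form a semialgebraic
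  set.  The joint law of solutions of finitely many given recursions is a
  semialgebraic function of their separate laws.
\end{enumerate}
\end{lemma}
\begin{proof}
  Give the nodes of $T$ at depth $n$ independent values, using
  $\lambda_s$ at state $s$, and propagate them to the root with $g$.  Let
  $f^\lambda_n(T)$ be the distribution of the result.  If $\sigma$ is a
  solution with law $\lambda$, then $f^\lambda_n$ is the conditional
  distribution of $\sigma$ given the outcome up to depth $n$.  By
  martingale convergence, it tends a.s.\ to the point mass at
  $\sigma(T)$.

  (a) For every upward closed $U$ we have
  $f_n^\lambda(T)(U) \le f_n^\kappa(T)(U)$.  Let $n \to \infty$.

  (b) Let $\sigma$ have law $\lambda$, and let $\kappa$ be a fixed law on
  $D \times D$ with marginals $\lambda$.  Propagate $\kappa$-distributed
  pairs from depth $n$ of a random outcome $T$.  The pair at the root has
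  law $\kappa$, and each of its components equals $\sigma(T)$ with
  probability tending to $1$.  So $\kappa$ lives on the diagonal.

  Conversely, if $\Phi(\lambda) = \lambda$, then $f^\lambda_n$ is a
  bounded martingale.  Its limit $f(T)$ is a.s.\ the image of
  $\bigotimes_a f(T_a)$ under $g_s$.  Hence
  $\kappa_s = \int f \otimes f \, d\ms_s$ defines a fixed law with
  marginals $\lambda$.  If $\kappa$ lives on the diagonal, then $f(T)$ is
  a.s.\ a point mass, and its location is a solution with law $\lambda$.

  (c) The condition in~(b) is first-order.  A tuple of solutions is a
  solution of the product recursion.  By~(a), its law is the only law of
  such a solution with the given marginals.
\end{proof}

Thus we stay within semialgebraic sets of laws when we quantify over
solutions, or require that a relation between their values holds a.s.

\begin{definition}[Base]
  A \emph{base} for parameters $Z$ is a solution $\beta$ of a recursion
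  on some set $B$, together with a map $\val : B \to 2^Z$.  It interprets
  a parameter $z$ as the set $\{T \mid z \in \val(\beta(T))\}$, and we
  write $\sys(\beta)$ and $\cas(\beta)$ for the resulting values.  A
  cascade \emph{computes} a tuple $V$ from $\beta$ if $V$ agrees a.s.\
  with a tuple of components of $\cas(\beta)$.
\end{definition}

We view a tuple of sets indexed by $Q$ as a labeling with values in
$2^Q$.  A system or layer with variables $Q$ and right-hand sides
$\theta$ \emph{extends} the recursion on $B$ to one on $B \times 2^Q$.
The first component is computed as before, and the second by evaluating
$\theta$ at the node.  The solutions of the extension are the pairs
$(\beta,V)$ where $\beta$ is a solution and $V = \theta(\beta,V)$ a.s.
When $\val$ is monotone and no parameter is negated, we use the product
order, with inclusion on $2^Q$; otherwise we use equality.  A cascade
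extends a recursion layer by layer.

\begin{lemma}[Definability; cf.~\cite{nps23}]\label{lem:def}
  Fix a recursion on $B$, a map $\val$, and a system or cascade $\sys$.
  For every solution $\beta$, the pair $(\beta,\sys(\beta))$ is a
  solution of the extension, and its law is a semialgebraic function of
  the law of $\beta$.
\end{lemma}
\begin{proof}
  The pair is measurable by Lemma~\ref{lem:meas}, so it is a solution.
  For systems, we use induction on the number of blocks.  Call a solution
  $(\beta,X,Y)$ of the extension \emph{exact} if $Y = \sys'(\beta,X)$
  a.s., where $X$ is the first block.  Every solution $(\beta,X,Y)$ is
  itself a base for the parameters of $\sys'$.  So, by the induction
  hypothesis, exactness is a semialgebraic condition on its law.

  In an exact solution, $X$ is a.s.\ a fixed point of
  $X \mapsto \theta_1(\beta,X,\sys'(\beta,X))$.  Hence, among the exact
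  solutions with first component $\beta$, the pair $(\beta,\sys(\beta))$
  is the one with the least $X$ if $\eta_1 = \mu$, and with the greatest
  $X$ if $\eta_1 = \nu$.  By Lemma~\ref{lem:laws}, this is a first-order
  description of its law.

  The same argument, without $Y$, applies to a layer.  The claim for
  cascades follows by composition.
\end{proof}

If every recursion had finitely many solutions, our main theorem would
follow quickly.  The following model, studied
in~\cite{pw,martin}, shows that this is not so.

\begin{example}[A continuum of solutions]\label{ex:cont}
  Take two states and two actions, each action leading to either state
  with probability $\frac12$.  Let $D = \{0<1\}$, with $g_s = \land$ at
  one state and $g_s = \lor$ at the other.  If a child has value $1$ with
  probability $x$, so does a parent with a random state, since
  $\frac12 x^2 + \frac12(2x - x^2) = x$.  If the two values of a pair have
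  equal marginals and form $(1,0)$ with probability $\epsilon$, one step
  changes $\epsilon$ to $\epsilon - \epsilon^2$.  By
  Lemma~\ref{lem:laws}, there is a solution for each $x \in [0,1]$, and
  these solutions increase with $x$.
\end{example}

\subsection{Jumps in Families of Solutions}

\begin{definition}[Family]
  A \emph{family} on a nonempty bounded open interval $\Delta$ consists
  of solutions $\sigma_t$, $t \in \Delta$, of one recursion, whose law is
  nondecreasing and continuous in $t$.
\end{definition}

By Lemma~\ref{lem:laws}(a), a.s.\ the value of $\sigma_t$ at every node
is nondecreasing along the rationals.  We always replace $\sigma_t$ by
its right limit along the rationals.  Since the law is continuous, this
changes each $\sigma_t$ only on a null set.  Then, a.s., the value at
each node is a right-continuous step function of $t$ with finitely many
steps, and the recursion holds at all nodes for all $t$.  We say that
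$\sigma$ \emph{jumps} at a node at \emph{time} $t$ if this function is
discontinuous at $t$.  For each fixed $t$, a.s.\ there is no jump at
time~$t$.

\begin{lemma}[Jumps follow a branch]\label{lem:branch}
  For a family $\sigma$, a.s.\ the following holds for all $t$.  The
  nodes where $\sigma$ jumps at time $t$, if there are any, form a final
  segment of one infinite branch.
\end{lemma}
\begin{proof}
  A jump at a node requires a simultaneous jump at one of its children.
  It remains to show that incomparable nodes a.s.\ share no jump time.
  Given their states, their subtrees are independent.  The first node has
  finitely many jump times, and the second a.s.\ avoids each of them.
  There are only countably many pairs of positions.
\end{proof}

The next lemma is the probabilistic core of the paper.

\begin{lemma}[No new jump times]\label{lem:nonew}
  Let $\sigma$ be a family on $\Delta$ whose law is semialgebraic in $t$.
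  Regard each $\sigma_t$ as a base by means of one monotone map $\val$,
  and let $\cas$ be a positive cascade.  Then
  $\rho_t = (\sigma_t, \cas(\sigma_t))$ is a family on some subinterval
  $\Delta'$, on which the following holds a.s.: whenever $\rho$ jumps at
  some node at time $t$, also $\sigma$ jumps at some node at time $t$.
\end{lemma}
\begin{proof}
  The law $\lambda_t$ of $\rho_t$ is nondecreasing by positivity, and
  semialgebraic by Lemma~\ref{lem:def}.  The conclusion passes to
  subintervals.  So, by induction on the depth, we may assume that $\cas$
  is one layer.  Let $g$, $G$ and $\Phi$ refer to the extended recursion.

  By (S1) and (S2), we can choose $\Delta'$ on which $\lambda_t$ is
  $C^1$, the supports of its distributions do not depend on $t$, and each
  coordinate either is constant or has derivative
  $\dot\lambda_t(c) > 0$ throughout.  Call the latter coordinates
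  \emph{moving}.

  \smallskip\noindent\emph{Step 1: a graph on the moving coordinates.}
  Let $c = (s,U)$ and $a \in \act(s)$.  Given values $d_b$ for the
  actions $b \ne a$, the \emph{$a$-residual} of $U$ is the upward closed
  set of those $d_a$ for which $g_s((d_b)_b) \in U$.  For a law $\kappa$
  and a coordinate $c' = (s',U')$, let
  \[
    M_{cc'}(\kappa) = \sum_{a \in \act(s)} P(s,a,s') \cdot
    \mathrm{Prob}[\text{the $a$-residual of $U$ is $U'$}],
  \]
  where the $d_b$ are drawn from $\kappa$ as in~(\ref{eqn:child}).  For
  any differentiable path of laws $\kappa_x$, the product rule gives
  \begin{equation}\label{eqn:diff}
    \frac{d}{dx}\,\Phi(\kappa_x)(c) =
    \sum_{c'} M_{cc'}(\kappa_x)\,\dot\kappa_x(c').
  \end{equation}
  Since $\Phi(\lambda_t) = \lambda_t$, we get
  \begin{equation}\label{eqn:eigen}
    \dot\lambda_t(c) = \sum_{c'} M_{cc'}(\lambda_t)\,\dot\lambda_t(c').
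  \end{equation}
  For moving $c$ and $c'$, draw an edge $c \to c'$ if
  $M_{cc'}(\lambda_t) > 0$.  This depends only on the supports, and hence
  not on $t$.  By~(\ref{eqn:eigen}), every vertex has a successor.  Call
  a vertex \emph{recurrent} if it lies in a bottom strongly connected
  component.

  \smallskip\noindent\emph{Step 2: a gap at a recurrent coordinate
  persists.}
  Fix $u < w$ in $\Delta'$.  Let $K$ be the set of laws $\kappa$ with
  $\lambda_u \le \kappa \le \lambda_w$ whose supports are contained in
  those of $\lambda_u$.  Then $\Phi(K) \subseteq K$, and the non-moving
  coordinates are constant on $K$.  For $\kappa \in K$ and $t \in [u,w]$,
  integrate~(\ref{eqn:diff}) along the segment from $\lambda_t$ to
  $\kappa$.  Its interior points have the same supports as $\lambda_t$.
  So, for moving $c$,
  \begin{equation}\label{eqn:comp}
    \Phi(\kappa)(c) - \lambda_t(c) =
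    \sum_{c \to c'} \alpha_{c'} \big(\kappa(c') - \lambda_t(c')\big)
    \quad\text{for some numbers } \alpha_{c'} > 0 .
  \end{equation}

  We claim that, if $\kappa \in K$ and $\Phi^n(\kappa) \to \lambda_w$,
  then $\kappa(c) = \lambda_w(c)$ for every recurrent $c$.  Let $C$ be
  the cyclic class of $c$ in its component.  For a suitable $k \ge 1$,
  the paths of length $k$ from any vertex of $C$ end at exactly the
  vertices of $C$.  Suppose $\kappa(c) < \lambda_w(c)$.
  Applying~(\ref{eqn:comp}) $k$ times with $t = w$ shows that
  $\Phi^k(\kappa) < \lambda_w$ at all coordinates in $C$.  By continuity,
  $\Phi^k(\kappa) \le \lambda_t$ on $C$ for some $t \in [u,w)$.
  Applying~(\ref{eqn:comp}) with this $t$ gives
  $\Phi^{nk}(\kappa) \le \lambda_t$ on $C$ for all $n \ge 1$.  As
  $\lambda_t(c) < \lambda_w(c)$, this contradicts the convergence.

  Reversing the inequalities shows that $\Phi^n(\kappa) \to \lambda_u$
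  implies $\kappa(c) = \lambda_u(c)$ for every recurrent $c$.

  \smallskip\noindent\emph{Step 3: jumps at recurrent coordinates.}
  Suppose that the layer is a least fixed point.  Define the labeling
  \[
    \zeta(T) = \begin{cases}
      \rho_w(T) & \text{if } \sigma_u(T) \neq \sigma_w(T), \\
      \rho_u(T) & \text{otherwise.}
    \end{cases}
  \]
  Its first component is $\sigma_w$, it satisfies
  $\rho_u \le \zeta \le \rho_w$, and its law is in $K$.  The first
  component of $G^n\zeta$ is again $\sigma_w$.  The second lies between
  the $n$th approximant of $\cas(\sigma_w)$ and $\cas(\sigma_w)$ itself.
  So $G^n\zeta \to \rho_w$ a.s.  By Step~2, the laws of $\zeta$ and
  $\rho_w$ agree at every recurrent coordinate $(s,U)$, which means that
  \begin{equation}\label{eqn:null}
    \ms_s\big(\rho_u \notin U,\ \rho_w \in U,\ \sigma_u = \sigma_w\big)
    = 0 .
  \end{equation}
  For a greatest fixed point, exchange $\rho_u$ and $\rho_w$ in the
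  definition of $\zeta$.  Then $G^n\zeta \to \rho_u$,
  and~(\ref{eqn:null}) follows in the same way.

  Now let $u$ and $w$ range over the rationals.  For recurrent $(s,U)$,
  we find that $\ms_s$-a.s., if the value of $\rho$ at the root enters
  $U$ at time $t$, then $\sigma$ jumps at the root at time $t$.

  \smallskip\noindent\emph{Step 4: the other coordinates.}
  Call $T$ \emph{bad for $U$} if $\rho_t(T)$ enters $U$ at some time
  $t \in \Delta'$ at which $\sigma$ jumps nowhere in $T$.  For
  $c = (s,U)$, the entrance time has density $\dot\lambda_t(c)$ under
  $\ms_s$.  Restricted to the bad outcomes, it therefore has a density
  $n_c(t) \le \dot\lambda_t(c)$.  We have $n_c = 0$ if $c$ is not moving
  and, by Step~3, if $c$ is recurrent.

  Let $T$ be bad for $U$, with entrance time $t$.  By
  Lemma~\ref{lem:branch}, $\rho$ jumps at time $t$ at exactly one child
  of the root, say the $a$-child.  Let $U'$ be the $a$-residual of $U$
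  for the values $\rho_t(T_b)$.  Then $T_a$ is bad for $U'$, with the
  same entrance time.  The subtrees $T_b$ are independent of $T_a$, so
  conditioning on $T_a$ gives, for almost every $t$,
  \[
    n_c(t) \le \sum_{c'} M_{cc'}(\lambda_t)\, n_{c'}(t).
  \]
  Compare this with~(\ref{eqn:eigen}).  At each moving $c$, the ratio
  $n_c(t)/\dot\lambda_t(c)$ is at most an average, with positive weights,
  of the ratios at the successors of $c$.  The set of vertices with
  maximal ratio is thus closed under successors, and contains a recurrent
  vertex.  Hence all ratios vanish, and the bad outcomes form a null set.

  So a.s.\ no subtree is bad for any $U$.  Every jump of $\rho$ is an
  entrance into some upward closed set, and the lemma follows.
\end{proof}

%---------------------------------------------------------------------
\section{Eliminating Alternation}\label{sec:elim}
We first prove almost-sure equivalence, in a form with parameters that
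supports an induction.  We then turn the equivalence into two valid
implications.

\begin{theorem}[Almost-sure collapse]\label{thm:collapse}
  Over a finite RPLTS, for every system $\sys$ and every base $\beta$ for
  its parameters, some positive cascade computes $\sys(\beta)$ from
  $\beta$.
\end{theorem}

The proof is by induction on the number $d$ of blocks, the case $d = 0$
being trivial.  Let $d \ge 1$, and assume the theorem for fewer blocks
and all bases.  We order the values of $\beta$ by equality.  Dualizing
all operators and complementing $\val$ complements the value of a system,
and the dual of a positive cascade is positive.  So we may assume
$\eta_1 = \mu$.

Let $Q$ be the set of variables of $\sys$, and let $V^* = \sys(\beta)$.
Let $\Fix$ be the set of measurable tuples $V$ with
$V = \theta(\beta,V)$ a.s.  For a tuple $V$ with first block $X$, define
\[
  H(V) = \big(X, \sys'(\beta,X)\big), \qquad
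  J(V) = \mu W.\; V \lor H(V) \lor \theta(\beta,W).
\]
Thus $J$ solves the inner blocks afresh, and then propagates the result
through all equations at once.  It is monotone, and $V \le J(V)$.

\begin{lemma}[One round]\label{lem:round}
  Let $V \in \Fix$.
  \begin{enumerate}
  \item[(a)] $J(V) \in \Fix$, and some positive cascade computes $J(V)$
    from $(\beta,V)$.
  \item[(b)] If $V \le V^*$, then $J(V) \le V^*$.  If moreover
    $J(V) = V$, then $V = V^*$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) We have $V = \theta(\beta,V) \le \theta(\beta,J(V))$.  The first
  block of $H(V)$ is that of $V$.  Its other blocks agree with those of
  $\theta(\beta,H(V))$, which is at most $\theta(\beta,J(V))$.  Hence
  $J(V) = V \lor H(V) \lor \theta(\beta,J(V)) = \theta(\beta,J(V))$.
  The induction hypothesis, applied to $\sys'$ and the base $(\beta,V)$,
  gives a positive cascade for $\sys'(\beta,X)$.  One more layer computes
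  $J(V)$.

  (b) The first claim holds since $H(V^*) = V^* = \theta(\beta,V^*)$.  If
  $J(V) = V$, then $H(V) \le V$, and so
  $\theta_1(\beta,X,\sys'(\beta,X)) \le X$.  Therefore $X^* \le X$, and
  $V^* \le H(V) \le V$.
\end{proof}

Let $V_0 = \mu W.\theta(\beta,W)$ and $V_{n+1} = J(V_n)$.

\begin{lemma}[Finite convergence]\label{lem:finite}
  There is an $N$ such that $V_{N+1} = V_N$ a.s.
\end{lemma}
\begin{proof}
  Let $\mathcal{E}$ be the set of laws of the pairs $(\beta,V)$ with
  $V \in \Fix$.  By Lemmas~\ref{lem:laws} and~\ref{lem:def},
  $\mathcal{E}$ is semialgebraic, and $J$ induces a monotone
  semialgebraic map on it, which we also call $J$.  The laws $\lambda_n$
  of $(\beta,V_n)$ increase to a limit $\lambda_\infty$.

  Suppose that the lemma fails.  Then the set $O$ of coordinates $c$ with
  $\lambda_n(c) < \lambda_\infty(c)$ for all $n$ is nonempty.  After
  dropping finitely many terms, we may assume that
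  $\lambda_0 = \lambda_\infty$ outside $O$.  Write $\kappa \ll \kappa'$
  if $\kappa < \kappa'$ at all coordinates in $O$, and $\kappa = \kappa'$
  at all others.  Let
  \[
    \mathcal{E}_n =
    \{\kappa \in \mathcal{E} \mid \lambda_n \le \kappa \ll \lambda_\infty\}.
  \]
  This set is semialgebraic, and contains $\lambda_k$ for all $k \ge n$.
  Each $\kappa \in \mathcal{E}_n$ is below some $\lambda_k$, so
  $\kappa \le J(\kappa) \le \lambda_{k+1}$.  Hence $J$ maps
  $\mathcal{E}_n$ into itself.  We will twice use a consequence of (S2):
  a semialgebraic curve $(0,1) \to \mathcal{E}_0$ that tends to
  $\lambda_\infty$ at $1$ is $\ll$-increasing near $1$.

  \smallskip\noindent\emph{Step 1: $J$ preserves $\ll$ on some
  $\mathcal{E}_n$.}
  Let $E$ be the set of $\kappa \in \mathcal{E}_0$ for which some
  $\kappa' \in \mathcal{E}_0$ satisfies $\kappa \ll \kappa'$ but not
  $J(\kappa) \ll J(\kappa')$.  Suppose that $E$ meets every
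  $\mathcal{E}_n$.  Then (S3) gives a curve $\gamma$ in $E$ that tends to
  $\lambda_\infty$.  The curve $J \circ \gamma$ lies between $\gamma$ and
  $\lambda_\infty$, so it is $\ll$-increasing near $1$.  Take $t$ in that
  range, and a witness $\kappa'$ for $\gamma(t) \in E$.  For $t'$
  slightly larger than $t$ we have $\gamma(t') \le \kappa'$.  Hence
  $J(\gamma(t)) \ll J(\gamma(t')) \le J(\kappa')$, contrary to the choice
  of $\kappa'$.  So we can fix an $n$ with
  $E \cap \mathcal{E}_n = \emptyset$.

  \smallskip\noindent\emph{Step 2: a stack of families.}
  By (S3), there is a continuous, semialgebraic, $\ll$-increasing curve
  $\gamma : [u,w] \to \mathcal{E}_n$ with $u < w$.  Choose $r$ with
  $\lambda_{n+r} \ge \gamma(w)$, so that $J^r(\gamma(u)) \ge \gamma(w)$.
  Let $\ell = |Q|$.  For $0 \le j \le \ell$, let
  $\sigma^j_t = (\beta,V^j_t)$ be the solution with law
  $J^{rj}(\gamma(t))$.  By monotonicity of $J$ and
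  Lemma~\ref{lem:laws}(a),
  \begin{equation}\label{eqn:stack}
    V^j_t \le V^{j+1}_{t'} \text{ a.s.} \qquad
    \text{for all } j < \ell \text{ and } t,t' \in [u,w].
  \end{equation}
  By (S2), all the $\sigma^j$ are families on some subinterval $\Delta$
  of $(u,w)$.

  Fix $j < \ell$.  For each $t \in \Delta$, Lemma~\ref{lem:round}(a),
  applied $r$ times, gives a positive cascade that computes $V^{j+1}_t$
  from $\sigma^j_t$.  There are countably many choices of a cascade and a
  tuple of its variables.  The set of $t$ for which a given choice works
  is semialgebraic, by Lemmas~\ref{lem:laws} and~\ref{lem:def}.  One of
  these sets is infinite, so by (S1) it contains an interval, on which we
  apply Lemma~\ref{lem:nonew}.  Doing this for each $j$ in turn, we
  shrink $\Delta$ until the following holds a.s.\ for all $j < \ell$ and
  $t \in \Delta$: if $\sigma^{j+1}$ jumps somewhere at time $t$, then so
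  does $\sigma^j$.

  \smallskip\noindent\emph{Step 3: a chain that is too long.}
  By Step~1, the law of $\sigma^\ell_t$ is $\ll$-increasing on $\Delta$.
  So, with positive probability under some $\ms_s$, the family
  $\sigma^\ell$ jumps at the root at some time $t \in \Delta$.  Then each
  of $\sigma^0,\dots,\sigma^\ell$ jumps somewhere at time $t$.

  The tuple $(\sigma^0,\dots,\sigma^\ell)$ is a family for the product
  recursion.  By Lemma~\ref{lem:branch}, all these jumps lie on one
  branch.  By the same lemma, the jumps of each $\sigma^j$ fill a final
  segment of that branch.  Hence there is a node where all $\ell+1$
  families jump at time $t$.  Choose rationals $p < t < q$ in $\Delta$.
  By~(\ref{eqn:stack}), the values at this node satisfy
  \[
    V^0_p \subsetneq V^0_q \subseteq V^1_p \subsetneq V^1_q \subseteq
    \dots \subseteq V^\ell_p \subsetneq V^\ell_q .
  \]
  These are $\ell+1$ strict inclusions between subsets of $Q$, which is
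  impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
  One positive layer computes $V_0$, and $V_0 \le V^*$.  By
  Lemma~\ref{lem:round}, each $V_n$ is computed from $\beta$ by a
  positive cascade, and $V_n \le V^*$.  By Lemmas~\ref{lem:finite}
  and~\ref{lem:round}(b), $V_N = V^*$ a.s.
\end{proof}

We can now prove the main result.

\begin{theorem}[Alternation-free bounds of equal probability]\label{thm:main}
  Let $L$ be a finite RPLTS and $\psi$ a closed $\mu$-calculus formula.
  There are closed alternation-free formulae $\psi^-$ and $\psi^+$ such
  that
  \begin{enumerate}
  \item $\psi^-$ implies $\psi$, and $\psi$ implies $\psi^+$, on all
    trees; and
  \item $\ms_s(\psi^-) = \ms_s(\psi) = \ms_s(\psi^+)$ for every state $s$
    of $L$.
  \end{enumerate}
  If the probabilities of $L$ are rational, such formulae can be computed
  from $L$ and $\psi$.
\end{theorem}
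\begin{proof}
  We prove a statement with parameters, by induction on the number of
  blocks.  For each system $\sys$ and base $\beta$, cascades define
  tuples $\sys^-(Z)$ and $\sys^+(Z)$ such that
  $\sys^-(Z) \le \sys(Z) \le \sys^+(Z)$ on all trees and for all values
  of $Z$, and $\sys^-(\beta) = \sys^+(\beta)$ a.s.  The case without
  parameters gives the formulae of the theorem.

  By duality, assume $\eta_1 = \mu$.  Let $V_0,\dots,V_N = V^*$ be as
  above.  Let $\sys_n'^{\pm}$ be the bounds that the induction hypothesis
  gives for $\sys'$ and the base $(\beta,V_n)$.  For a tuple $V$ with
  first block $X$, put $H_n^\pm(V) = (X,\sys_n'^{\pm}(Z,X))$.  Define
  \[
    W_0 = \mu W.\,\theta(Z,W), \qquad
    W_{n+1} = \mu W.\; W_n \lor H_n^-(W_n) \lor \theta(Z,W).
  \]
  By induction on $n$, we always have $W_n \le \sys(Z)$, and $W_n = V_n$
  a.s.\ when $Z$ is given by $\beta$.  So we can take
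  $\sys^-(Z) = W_N$.

  For the upper bound, let $X$ be the first block of $W_N$, and let
  $W^+ = H_N^+(W_N)$.  With $q$ ranging over the variables of the first
  block, define
  \[
    F = \mu Y.\; \diam{-}Y \lor
    \bigvee_q \big(\theta_q(Z,W^+) \land \neg X_q\big).
  \]
  Let $\sys^+(Z)$ be obtained by adding $F$ to each component of $W^+$.
  If $T \notin F$, then
  $\theta_1(Z,X,\sys'(Z,X)) \le \theta_1(Z,W^+) \le X$ on all subtrees of
  $T$.  So $X^* \le X$ on these subtrees, and
  $\sys(Z) \le (X,\sys'(Z,X)) \le W^+$ at $T$.  Thus
  $\sys(Z) \le \sys^+(Z)$ everywhere.  When $Z$ is given by $\beta$, we
  have $W^+ = H(V^*) = V^*$ a.s.  Then $F$ is null, and
  $\sys^+(\beta) = V^*$ a.s.

  To compute the formulae, enumerate the pairs $(\psi^-,\psi^+)$ until
  both conditions hold.  Condition~1 is decidable by Rabin's
  theorem~\cite{rabin69}.  For rational $L$, the first-order descriptions
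  in Lemmas~\ref{lem:laws} and~\ref{lem:def} can be written down
  effectively.  So Condition~2 is decidable by Tarski's procedure for the
  reals.
\end{proof}

\begin{example}[Infinitely often on some branch]
  The formula $\psi = \nu X.\mu Y.\diam{-}((A \land X) \lor Y)$ says that
  $A$ holds infinitely often on some branch.  It has no alternation-free
  equivalent~\cite{rabin70}.  On the full binary tree with $A$ decided by
  independent fair coins, we can take $\psi^+ = \mathsf{tt}$, and let
  $\psi^-$ say that every node has a proper descendant satisfying $A$.
\end{example}

%---------------------------------------------------------------------
\section{Consequences and Limits of the Collapse}\label{sec:cons}
\subsection{MSO over Random Trees}\label{sec:mso}
Consider full binary trees labeled by a finite alphabet $\Sigma$.  The
\emph{coin-flipping measure} chooses the labels independently and
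uniformly.  The MSO-definable, or \emph{regular}, languages of such trees
are those defined by $\mu$-calculus formulae~\cite{niw88,an01}.  The
languages definable in weak MSO are those defined by alternation-free
formulae.  They are also those recognized by \emph{weak automata}, i.e.,
alternating parity automata whose priorities never increase along a
transition~\cite{an92,mss86}.

\begin{corollary}[MSO is almost surely weak]\label{cor:mso}
  For every regular tree language $\mathcal{L}$, one can compute
  languages
  $\mathcal{L}^- \subseteq \mathcal{L} \subseteq \mathcal{L}^+$,
  definable in weak MSO, such that
  $\mathcal{L}^+ \setminus \mathcal{L}^-$ has coin-flipping measure zero.
\end{corollary}
\begin{proof}
  Apply Theorem~\ref{thm:main} to the RPLTS with state set $\Sigma$ and
  two actions, each leading to a uniformly random state.  The
  coin-flipping measure is the average of its measures $\ms_s$.
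\end{proof}

\subsection{The Depth of Cascades}\label{sec:depth}
Every measurable set of trees agrees a.s.\ with a countable union of
closed sets.  One might therefore expect a bounded number of layers to
suffice.  We show that it does not.

Let $L_0$ have a state $s$ and $27$ terminal states with distinct labels.
At $s$, the actions $a_1,a_2,a_3,b$ lead back to $s$, and the action $c$
leads to a uniformly random terminal state.  The proposition $A$ holds at
three terminal states, and $A'$ at four.  With
$\mathsf{maj}(X) = \bigvee_{i<j} (\diam{a_i}X \land \diam{a_j}X)$, let
\begin{align*}
  \psi_1 &= \mu X.\; \diam{c}A \lor \mathsf{maj}(X), \\
  \psi_{j+1} &= \mu X.\;
  \big(\diam{c}A' \land \diam{b}\,\mathsf{neg}(\psi_j)\big) \lor
  \mathsf{maj}(X).
\end{align*}
A cascade of depth $k$ defines $\psi_k$.  Put $h(x) = 3x^2 - 2x^3$ and
\[
  f(x) = \tfrac19 + \tfrac89\, h(x) = x + \tfrac19 (1-x)(4x-1)^2 .
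\]
This is the map of bootstrap percolation on a ternary tree at its
critical density~\cite{bpp}, and its least fixed point is $\frac14$.
Since $\frac{4}{27} \cdot \frac34 = \frac19$, induction gives
$\ms_s(\psi_j) = \frac14$ for all $j$.

\begin{theorem}[Strictness modulo null sets]\label{thm:strict}
  Over $L_0$, no variable of a parameter-free cascade of depth less than
  $k$ agrees with $\psi_k$ $\ms_s$-almost surely.
\end{theorem}
\begin{proof}
  Fix a cascade, and let $\omega^i(T)$ be the values of its first $i$
  layers at $T$.  Say that $\omega^i$ \emph{determines} $\psi_j$ if the
  truth value of $\psi_j$ is $\ms_s$-a.s.\ a function of $\omega^i$.
  Complementing variables does not affect this notion, so we may assume
  that all layers are least fixed points.  The constant $\omega^0$
  determines no $\psi_j$.  We prove two claims.
  \begin{enumerate}
  \item[(i)] If $\omega^i$ determines $\psi_{j+1}$, then it determines
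    $\psi_j$.
  \item[(ii)] If $\omega^{i-1}$ determines $\psi_1,\dots,\psi_{j-1}$ but
    not $\psi_j$, then $\omega^i$ does not determine $\psi_{j+1}$.
  \end{enumerate}
  Together they show, by induction on $i$, that $\omega^i$ determines no
  $\psi_k$ with $k > i$.

  For~(i), consider the event that $\diam{c}A'$ holds,
  $\mathsf{maj}(\psi_{j+1})$ fails, and $\omega^i$ takes prescribed
  values at the children other than the $b$-child.  For suitable values
  it has positive probability, and it is independent of $T_b$.  On this
  event, $\omega^i(T)$ is a function of $\omega^i(T_b)$, and $T$
  satisfies $\psi_{j+1}$ iff $T_b$ violates $\psi_j$.  This proves~(i).

  For~(ii), suppose that $\omega = \omega^i$ determines $\psi_{j+1}$, and
  hence $\psi_j$.  Below, a \emph{value} is a value of $\omega$ with
  positive probability under $\ms_s$.  Write $e \le e'$ if $e$ and $e'$
  agree on the first $i-1$ layers, and $e$ is included in $e'$ on
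  layer~$i$.

  Let $e$ and $e'$ be values that agree on the first $i-1$ layers, and
  draw $T$ from $\ms_s$.  Consider the subtrees at depth $n$ with root
  state $s$ and value $e$.  Replace each by an independent sample of
  $\ms_s$ conditioned on $\omega = e'$, and call the result $T^n$.  The
  distribution of $T^n$ is absolutely continuous with respect to $\ms_s$,
  so $\omega$ and $\omega^{i-1}$ determine formulae on $T^n$ by the same
  functions as on $T$.  The first $i-1$ layers are unchanged up to depth
  $n$.  So layer $i$ at the root of $T^n$ contains its $n$th approximant
  on $T$, and
  \begin{equation}\label{eqn:lsc}
    \mathrm{Prob}[\omega(T) \le \omega(T^n)] \to 1 .
  \end{equation}
  If $e' \le e$, monotonicity also gives $\omega(T^n) \le \omega(T)$.

  Let $x_n$ and $y_n$ be the probabilities that $T^n$ satisfies $\psi_j$
  and $\psi_{j+1}$, and let $\epsilon_n = \frac14 - x_n$.  If $j > 1$,
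  then $T^n$ satisfies $\psi_{j-1}$ with probability $\frac14$, since
  $\omega^{i-1}$ is unchanged.  The subtrees of $T^{n+1}$ under
  $a_1,a_2,a_3,b$ are independent copies of $T^n$.  Hence
  \begin{equation}\label{eqn:xy}
    x_{n+1} = f(x_n), \qquad
    y_{n+1} = f(y_n) + \tfrac{4}{27}\,\epsilon_n \big(1 - h(y_n)\big).
  \end{equation}

  As $\omega^{i-1}$ does not determine $\psi_j$, we can choose $e$ and
  $e'$ so that $\psi_j$ is false at $e$ and true at $e'$.  Then
  $x_n \ge x_0 > \frac14$.  So, with probability at least
  $x_0 - \frac14$, the formula $\psi_j$ holds on $T^n$ and fails on $T$.
  By~(\ref{eqn:lsc}), there are values $e_0 \le e_1$ such that $\psi_j$
  is false at $e_0$ and true at $e_1$.

  Now repeat the construction with $e = e_1$ and $e' = e_0$.  This time
  $\omega(T^n) = \omega(T)$ with probability tending to $1$, so
  $y_n \to \frac14$.  On the other hand, $0 < \epsilon_0 \le \frac14$,
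  and the formula for $f$ gives
  $\epsilon_n(1 - 2\epsilon_n) \le \epsilon_{n+1} \le \epsilon_n$.
  Therefore $1/\epsilon_{n+1} \le 1/\epsilon_n + 4$, and
  $\sum_n \epsilon_n = \infty$.  By~(\ref{eqn:xy}), $y_n$ is
  nondecreasing.  Hence $y_n \le \frac14$ and $h(y_n) \le \frac{5}{32}$,
  and so $y_{n+1} \ge y_n + \epsilon_n/8$.  This makes $y_n$ unbounded, a
  contradiction.
\end{proof}

\begin{corollary}[Weak automata]\label{cor:weak}
  Consider the coin-flipping measure on binary trees over a three-letter
  alphabet.  For every $k$, some language definable in weak MSO differs
  on a set of positive measure from the language of each weak automaton
  with fewer than $k$ priorities.
\end{corollary}
\begin{proof}
  Cut the binary tree into pieces, each consisting of a node of even
  depth and its two children.  A piece carries one of $27$ equally likely
  labelings, and has four pieces directly below it.  This identifies the
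  binary trees with the outcomes of $L_0$ from $s$, preserving measure.
  It turns $\psi_k$ into an alternation-free formula on binary trees.
  Conversely, a weak automaton, run two steps at a time, gives a cascade
  over $L_0$ with one layer per priority.  Apply
  Theorem~\ref{thm:strict}.
\end{proof}

\subsection{Other Systems and Internal Nondeterminism}\label{sec:nondet}
XPL is interpreted over PLTSs, in which a scheduler chooses among several
distributions for an action~\cite{xpl}.  Under one finite-memory
scheduler, a finite PLTS generates the same random tree as a finite
RPLTS, so Theorem~\ref{thm:main} applies.  The following example rules
out three stronger statements.

\begin{example}[No uniform choice]
  Let $\psi$ be a formula on binary trees with no alternation-free
  equivalent, and let $\psi'$ be alternation-free.  Every nonempty
  regular language contains a tree with finitely many distinct
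  subtrees~\cite{rabin72}, so $\psi$ and $\psi'$ differ on such a tree.
  This tree is the only outcome from some state of a finite RPLTS whose
  probabilities are all $1$.  Hence no $\psi'$ serves all finite RPLTSs.
  Nor does any $\psi'$ serve the countable RPLTS that is the disjoint
  union of these deterministic ones.

  Finally, take the PLTS with one state per letter, in which the
  scheduler freely picks the targets of both actions.  Every binary tree
  has probability $1$ from some state under some scheduler.  So no
  $\psi'$ agrees with $\psi$ almost surely under all schedulers.
\end{example}

%---------------------------------------------------------------------
\section{Discussion and Future Work}\label{sec:concl}
Earlier work on regular tree properties of probabilistic systems
concentrated on computing their probabilities.  Besides GPL~\cite{gpl}
and separable XPL~\cite{xpl}, it treated deterministic
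automata~\cite{cdk}, game automata~\cite{mm15}, and weak
automata~\cite{nps20}.  The closest result is the probabilistic Rabin
theorem of Niwi\'nski, Parys and Skrzypczak~\cite{nps23}, which covers
all regular languages.  From~\cite{nps20,nps23} we take the stochastic
order on joint laws and the use of the first-order theory of the reals.
The least fixed point above a given element, which occurs in our operator
$J$, is also a primitive of~\cite{nps23}.  That work keeps the nesting of
fixed points, and evaluates it on laws; Lemma~\ref{lem:finite} removes
the nesting from the events themselves.  An almost-sure simplification
was known for a much smaller logic: first-order sentences without the
descendant relation are almost surely decided near the root~\cite{ps20}.

Our solutions are the \emph{interpretations} of Johnson, Podder and
Skerman~\cite{jps}, and correspond to the \emph{endogenous} processes of
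Aldous and Bandyopadhyay~\cite{ab}.  Those papers ask which fixed laws
come from measurable sets of trees, whereas we ask how simply such sets
can be defined.  In Example~\ref{ex:cont}, only countably many of the
solutions are definable at all.  It would be interesting to characterize
the solutions of a recursion that are almost surely regular.  By
Theorem~\ref{thm:main}, these are also the almost surely alternation-free
ones.

Without reference to a measure, the weak hierarchy was shown to be
infinite by Mostowski~\cite{mostowski} and, by topological means, by
Skurczy\'nski~\cite{skur}.  Borel rank cannot give
Corollary~\ref{cor:weak}, as it collapses modulo null sets.  Our
argument uses slow convergence at a critical point instead.

Two questions remain.  First, the proof of Lemma~\ref{lem:finite} gives
no bound on the number of rounds.  We do not know whether the depth of
$\psi^-$ and $\psi^+$ can be bounded in terms of $\psi$ and the number of
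states alone.  Second, Sect.~\ref{sec:nondet} excludes equivalence under
all schedulers, but XPL refers only to the supremum over schedulers.  We
do not know whether, on every finite PLTS, each $\mu$-calculus formula
lies between two XPL fuzzy formulae with the same supremum.

\end{document}
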